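# Correlated quantization for polynomial-time derandomization of auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of removing randomness from truthful auctions for digital goods. The known general conversions take exponential time, and Aggarwal et al. (2005) left open whether polynomial time suffices. We answer this question for anonymous auctions, up to the size of the additive loss. For bids taking $k$ values in $[1,h]$, we convert any anonymous randomized auction into a deterministic truthful one. On every bid vector, it earns a $1-\varepsilon$ fraction of the expected revenue, minus $h\cdot\mathrm{poly}(k,\log h,1/\varepsilon)$. Each price is computed in polynomial time with one query to the original auction. For arbitrary bids in $[1,h]$, we obtain a polynomial-time deterministic auction that earns a $1-\varepsilon$ fraction of the optimal single-price revenue, minus $\tilde O(h/\varepsilon^4)$. Earlier efficient deterministic auctions for this setting lose a constant factor. Our main tool is a deterministic form of the correlated quantizer of Suresh, Sun, Ro and Yu.

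## 1 Introduction

A seller with unlimited copies of a good and no prior on the buyers' values has to learn a price from the bids. To keep the auction truthful, the price offered to a bidder can depend only on the other bids. When two prices are almost tied, the missing bid can push every bidder to the wrong one. As a result, no deterministic auction that treats bidders symmetrically is competitive, while randomized auctions are nearly optimal in large markets (Goldberg et al., 2006).

Aggarwal et al. (2005) showed that asymmetry can replace randomness: every randomized auction has a deterministic counterpart with comparable revenue on every input. Their construction solves a flow problem over all possible bid vectors. They left open whether such a conversion can run in polynomial time. We give one for all anonymous auctions, and reduce the multiplicative loss from $4$ to $1/(1-\varepsilon)$. We first set up the problem.

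**Truthful auctions.** There are $n$ bidders with bids $b_1,\dots,b_n\in[1,h]$. Let $b_{-i}$ denote the bids other than $b_i$. A deterministic truthful auction $A$ offers bidder $i$ a price $A_i(b_{-i})$, which the bidder pays if it is at most $b_i$. Write $\mathrm{Rev}_A(b)$ for the total payment, and let

$$
\mathrm{OPT}(b)=\max_p\; p\cdot|\{i:b_i\ge p\}|,\qquad W=\sum_{i=1}^n b_i .
$$

Since bids are at least one, $n\le \mathrm{OPT}(b)\le W$. Inputs are rational and logarithms are in base two.

**Derandomization.** Suppose the bids lie in a set $V\subset[1,h]$ of $k$ values. We may assume that prices also lie in $V$, since raising a price to the next element of $V$, or capping it at $\max V$, loses no revenue. For a distribution $\lambda$ on $V$, a bidder with bid $c$ has expected payment

$$
r_c(\lambda)=\sum_{p\in V,\;p\le c}p\,\lambda_p\in[0,c].
$$

A randomized auction is *anonymous* if the price distribution of each bidder is a function $g$ of the histogram of the other bids. If $H$ is the histogram of $b$ and $e_c$ is the unit vector for the value $c$, its expected revenue is

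$$
\mathrm{Rev}_g(b)=\sum_{c:\,H_c>0}H_c\; r_c\big(g(H-e_c)\big). \tag{1}
$$

We are given $g$ as a subroutine that returns $k$ probabilities. We assume no continuity or monotonicity of $g$. The goal is an efficient deterministic $A$ whose revenue is not much below $\mathrm{Rev}_g(b)$ for every $b\in V^n$.

Relabeling the bidders at random makes any auction anonymous and preserves its guarantee against any symmetric benchmark, such as $\mathrm{OPT}$.

## 2 Related Works

Prior-free auctions for digital goods were developed by Goldberg et al. (2006). Goldberg and Hartline (2003) introduced consensus estimates, which round a statistic to a randomly shifted grid so that, with good probability, no single bid affects the result. Our constructions can be read as deterministic consensus estimates.

Suresh et al. (2022) proposed correlated quantization for distributed mean estimation. Their clients round with thresholds that are spread evenly over the quantization interval. When the inputs coincide, the fluctuations caused by independent thresholds almost vanish. They also shift the grid at random, so that nearby inputs rarely fall in different cells. We build on both ideas.

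The other ingredients are standard. Using the sum of the other players' values modulo a fixed number is a classical device in hat-guessing puzzles. Our rounding routine applies the vertex argument of Beck and Fiala (1981) to successively halved intervals, as Alon and Graur (2021) do for necklace splitting. We also use almost universal hashing (Carter and Wegman, 1979).

For two possible values, efficient solutions are known. Doerr (2013) gave an explicit strategy for guessing hats of two colors that comes within $O(n^{2/3})$ of the majority count. It also splits the players into groups with varying thresholds, and our toy example should be regarded as a variant of it. Ben-Zwi and Wolfovitz (2010) improved the loss to $O(\sqrt n)$. For bids in $\{1,h\}$, Ben-Zwi et al. (2015) gave an efficient deterministic auction with the optimal loss $\Theta(\sqrt{nh})$.

The closest works are the two general conversions. Aggarwal et al. (2005) retain a quarter of the expected revenue, minus $O(h)$. They also give one specific polynomial-time auction, which earns a constant fraction of $\mathrm{OPT}$ up to an additive term. Ben-Zwi et al. (2015) use the Lovász local lemma to lose only $O(h\sqrt{n\log(hn)})$ for bids in $\{1,\dots,h\}$.

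Both conversions allow non-anonymous auctions, and neither runs in polynomial time. One can apply them separately to groups of $O(\log n)$ bidders. However, the resulting additive bound improves on the trivial bound $hn$ by at most a logarithmic factor.

## 3 Our Contributions

We divide the bidders into groups and let each group quantize statistics of its own bids. The grid of a group is shifted by the same statistics of all the other groups. This makes the groups behave like clients with identical inputs, which is the case in which correlated quantization is most accurate. Spreading their thresholds evenly then guarantees, on every input, that only a few groups are near a grid point. In each remaining group, all bidders compute the same estimate even though each omits a different bid.

**Additive loss.** With fixed groups, we obtain a polynomial-time deterministic auction with revenue at least (Theorem 1)

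$$
\mathrm{Rev}_g(b)-O\big(h\,k^{4/3}n^{2/3}\log (2n)\big).
$$

To our knowledge, no efficient conversion with loss $O(n^{1-\Omega(1)})$ was known even for three fixed bid values.

**Loss independent of the market size.** When $h$ is large, a few bidders can account for most of the revenue, and they may all lie in one group. We therefore let the groups depend on the bids. This gives revenue at least (Theorem 3)

$$
(1-\varepsilon)\,\mathrm{Rev}_g(b)-h\cdot\mathrm{poly}(k,\log h,1/\varepsilon).
$$

Arbitrary bids can first be rounded down to powers of $1+\varepsilon$, so that $k=O(\log(2h)/\varepsilon)$. The guarantee then holds relative to the revenue on the rounded bids, with additive term $h\cdot\mathrm{poly}(\log h,1/\varepsilon)$.

**Optimal single price.** For the benchmark $\mathrm{OPT}$, a direct construction earns (Theorem 4)

$$
(1-\varepsilon)\,\mathrm{OPT}(b)-O\!\left(\frac{h\log^4(2h)\log(2h/\varepsilon)}{\varepsilon^4}\right).
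$$

**Lower bound and scope.** Any conversion with a guarantee like that of Theorem 3 needs an additive term $\Omega(h)$ (Proposition 1). Our conversions do not cover non-anonymous auctions input by input. Our additive terms are also larger than those of the exponential-time constructions.

## 4 A Toy Example

Let $V=\{1,2\}$ and suppose exactly half of the bids equal $2$, so that $\mathrm{OPT}=n$. Offer each bidder the price that is best for the others. A high bidder sees revenue $n-1$ at price $1$ and $n-2$ at price $2$, and is offered $1$. A low bidder sees $n-1$ and $n$, and is offered $2$. The revenue is only $n/2$.

Either price would have been optimal if the bidders had agreed on it. They can try to agree by rounding the number of high bids to a grid of width $J$. With a uniformly random integer shift of the grid, this fails with probability $1/J$. With a fixed shift, it fails on some inputs.

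Now split the bidders into $J$ groups of size $m=n/J$, and let $x_j$ count the high bids in group $j$. With independent shifts, one group fails on average, but all of them may fail. Correlated quantization suggests using each of the $J$ shifts exactly once. If all the $x_j$ are equal, then exactly one group fails.

The $x_j$ need not be equal. However, the members of a group are allowed to use every bid outside it. Hence they can add the outside count before rounding and subtract it afterwards. Define

$$
d_j=j+\sum_{j'\ne j}x_{j'},\qquad Q_j(x)=J\left\lfloor\frac{x+d_j}{J}\right\rfloor-d_j . \tag{2}
$$

**Lemma 1.** *Let $x_1,\dots,x_J$ be integers. The function $Q_j$ does not depend on $x_j$, and $0\le x-Q_j(x)<J$ for all $x$. Moreover, $Q_j(x_j-1)\neq Q_j(x_j)$ for exactly one $j\in[J]$.*

*Proof.* The first two claims follow from (2). Let $S=\sum_j x_j$. The two values differ exactly when $J$ divides $x_j+d_j=S+j$, which happens for one $j\in[J]$. ∎

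Each bidder applies $Q_j$ to the number of high bids among the other members of its group. It is offered price $2$ if the result exceeds $m/2$, and price $1$ otherwise.

In all groups but one, the members receive a common price, whose revenue is within $2J$ of the best price for that group. The exceptional group loses at most $2m$. The group optima sum to at least $\mathrm{OPT}$, so for $J=n^{1/3}$ the revenue is at least

$$
\mathrm{OPT}-2J^2-2n/J=\mathrm{OPT}-4n^{2/3}.
$$

## 5 Correlated Quantization with Fixed Groups

We now simulate an arbitrary anonymous auction. All bidders with bid $c$ obtain the same distribution $\lambda=g(H-e_c)$. They need to divide the prices among themselves in roughly these proportions, without using $c$. They therefore look for an assignment of prices that is accurate for every bid value at once. We show that approximate counts on dyadic intervals suffice to find one.

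Consider a group with $m=2^L$ slots, some of which may be empty. Its *dyadic intervals* are $[m]$ and the intervals obtained by repeated halving. Let $N_{I,c}$ be the number of bids equal to $c$ in the interval $I$. An interval carrying a distribution on $V$ is *fractional* if that distribution is not a point mass.

> **Algorithm 1: Round**
>
> **Input:** a distribution $\lambda$ on $V$ and a table of estimates $y=(y_{I,c})$.
>
> Start with the single interval $[m]$, carrying $\lambda$. Repeat $L$ times:
>
> 1. Replace each fractional interval by its two halves, which inherit its distribution. Let $U$ be the set of these halves.
> 2. Replace $(\lambda_I)_{I\in U}$ by the lexicographically first tuple of distributions $(\mu_I)_{I\in U}$ such that
> $$\sum_{I\in U}y_{I,c}\,r_c(\mu_I)=\sum_{I\in U}y_{I,c}\,r_c(\lambda_I)\quad\text{for all }c\in V. \tag{3}$$
>
> **Output:** for each slot, the lowest price in the support of its interval's distribution.

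**Lemma 2.** *Round runs in polynomial time. If $|y_{I,c}-N_{I,c}|\le J$ for all $I$ and $c$, then for every $c\in V$, its prices collect at least*

$$
N_{[m],c}\;r_c(\lambda)-kh(2JL+1)
$$

*from the bidders with bid $c$.*

It remains to make the bidders agree on the table. Let $J=\lceil (n/k)^{1/3}\rceil$, and let $m=2^L$ be the least power of two with $mJ\ge n$. Place the bidders in $J$ groups of $m$ slots according to their indices. Let $N_{j,I,c}$ be the count for group $j$. For each pair $(I,c)$, define $Q_{j,I,c}$ by (2) with $x_j=N_{j,I,c}$.

> **Algorithm 2: GroupCQ**
>
> **Input:** $b_{-i}$, where bidder $i$ occupies slot $s$ of group $j$.
>
> 1. Let $\lambda$ be the value of $g$ on the histogram of $b_{-i}$.
> 2. For each $(I,c)$, count the bids equal to $c$ in interval $I$ of group $j$, omitting bidder $i$. Apply $Q_{j,I,c}$ to obtain $y_{I,c}$.
>
> **Output:** the price that Round$(\lambda,y)$ gives to slot $s$.

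The table is large, so every group may have an entry that sits on a grid point. However, such an entry is misread only by the bidders who are counted in it. This keeps the number of disagreeing bidders small.

**Theorem 1.** *For every anonymous auction $g$, GroupCQ is deterministic and truthful, and computes each price in polynomial time with one call to $g$. For every $b\in V^n$, its revenue is at least*

$$
\mathrm{Rev}_g(b)-16\,h\,k^{4/3}n^{2/3}\log(2n).
$$

Lemma 2 and Theorem 1 are proved in Appendix A.

## 6 Extensions to Wide Bid Ranges

To make the loss nearly linear in $h$ and independent of $n$, we need groups of bounded total bid. We also need thresholds that are spread evenly with respect to bid weight. The difficulty is that the bidders must now agree on the groups themselves. We use one quantizer both to choose the groups and to estimate their statistics.

### 6.1 Groups of bounded weight

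Let $L=\max(1,\lceil\log n\rceil)$. Place the bidders at the leaves of a complete binary tree of depth $L$, leaving the other leaves empty. We identify a node with the set of bidders below it.

Each bidder has a *feature vector* $x_i\in[0,h]^D$, determined by $i$ and $b_i$, with $x_i(1)=b_i$. For a node $v$, let $X_v=\sum_{i\in v}x_i$, and let $P_v$ be the sum of the bids to the left of $v$. Given $\delta\in(0,1]$, set

$$
\Delta=\frac{Dh}{\delta},\qquad \tau=\frac{L\Delta}{\delta},\qquad \Gamma=\delta W+\frac{D^2hL}{\delta^2}.
$$

Note that $h\le\Delta\le\tau$. The quantizer at $v$ acts on each coordinate $t$ by

$$
d_v(t)=\frac{h}{\tau}P_v+\sum_{i\notin v}x_i(t),\qquad
Q_v(x)(t)=\Delta\left\lfloor\frac{x(t)+d_v(t)}{\Delta}\right\rfloor-d_v(t). \tag{4}
$$

The term $hP_v/\tau$ replaces the index $j$ in (2).

> **Algorithm 3: TreeCQ**
>
> **Input:** $b_{-i}$.
>
> For each node $v$ on the path from the root to leaf $i$:
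>
> 1. Compute $y=Q_v(X_v-x_i)$.
> 2. Stop if $y(1)\le\tau$.
>
> **Output:** the final pair $(v,y)$.

Both $Q_v$ and $X_v-x_i$ are determined by $b_{-i}$. The algorithm stops at the leaf at the latest.

**Theorem 2.** *For every $b$, there is a partition $\mathcal B$ of the leaves into nodes, called blocks, and there are vectors $(y_B)_{B\in\mathcal B}$, such that:*

1. *$0\le X_B(t)-y_B(t)<\Delta$ for every block $B$ and coordinate $t$.*
2. *$\Delta\,|\mathcal B|\le\Gamma$.*
3. *For every bidder outside a set of total bid at most $4\Gamma$, TreeCQ outputs $(B,y_B)$, where $B$ is the bidder's block.*

The proof is in Appendix B.

### 6.2 Anonymous auctions

We use the agreed statistics to give each bidder a threshold in $\{1/\ell,2/\ell,\dots,1\}$. The thresholds will be nearly evenly spread within each bid value. The price is the corresponding quantile of the bidder's distribution.

Let $\varepsilon\in(0,1)$. Let $\ell$ be the least power of two with $\ell\ge 20k/\varepsilon$, and let $q$ be the least power of two with $q\ge L\ell^3$. Let $R_i$ be the polynomial over $\mathbb F_q$ whose coefficients are the $L$ binary digits of $i-1$. Fix an $\mathbb F_2$-linear surjection $T:\mathbb F_q\to\mathbb F_2^{\log\ell}$, and identify its range with $[\ell]$. Our candidate assignments form the indexed family

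$$
\mathcal F=\big(\,i\mapsto T(\alpha R_i(\zeta))\,\big)_{\alpha,\zeta\in\mathbb F_q}.
$$

Besides $x_i(1)=b_i$, we use the features

$$
x_i(f,c,u)=b_i\,\mathbf 1\{b_i=c,\ f(i)=u\},\qquad f\in\mathcal F,\ c\in V,\ u\in[\ell].
$$

For a vector $y$ with these coordinates, define the imbalance of $f$ as

$$
E_f(y)=\sum_{c\in V}\sum_{u=1}^{\ell}\Big|\,y(f,c,u)-\frac1\ell\sum_{u'=1}^{\ell}y(f,c,u')\Big|.
$$

> **Algorithm 4: AnonymousCQ**
>
> **Input:** $b_{-i}$ and $\varepsilon$.
>
> 1. Evaluate $g'=(1-\varepsilon)g+\varepsilon\,\mathrm{Unif}(V)$ on the histogram of $b_{-i}$ to obtain $\lambda$.
> 2. Run TreeCQ with $\delta=1/(k\ell^2)$ to obtain $y$.
> 3. Let $f$ be the first member of $\mathcal F$ that minimizes $E_f(y)$.
>
> **Output:** the least $p\in V$ with $\sum_{p'\le p}\lambda_{p'}\ge f(i)/\ell$.

**Theorem 3.** *For every anonymous auction $g$ and $\varepsilon\in(0,1)$, AnonymousCQ is deterministic and truthful. It computes each price with one call to $g$, in time polynomial in the input length and $1/\varepsilon$. For every $b\in V^n$, its revenue is at least*

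$$
(1-\varepsilon)\,\mathrm{Rev}_g(b)-h\cdot\mathrm{poly}(k,\log h,1/\varepsilon).
$$

Appendix C contains the proof and an explicit polynomial, which we have not optimized.

### 6.3 The optimal single price

If the goal is only to compete with $\mathrm{OPT}$, each block can post one price. Let $\Pi$ be the set of powers of $1+\varepsilon/3$ in $[1,h]$. Use the features $x_i(1)=b_i$ and, for each $p\in\Pi$, one further feature $p\,\mathbf 1\{p\le b_i\}$. Run TreeCQ with

$$
\delta=\frac{\varepsilon}{15\lceil\log(2h)\rceil}.
$$

Offer bidder $i$ the price in $\Pi$ whose feature has the largest estimate, breaking ties toward lower prices. We call this auction BestPriceCQ.

**Theorem 4.** *For every $\varepsilon\in(0,1)$, BestPriceCQ is deterministic and truthful, and runs in time polynomial in the input length and $1/\varepsilon$. For every $b\in[1,h]^n$, its revenue is at least*

$$
(1-\varepsilon)\,\mathrm{OPT}(b)-O\big(h\,\varepsilon^{-4}\log^4(2h)\log(2h/\varepsilon)\big).
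$$

The proof is in Appendix D.

## 7 Lower Bound

A simple example shows that, for fixed $k\ge2$ and fixed small $\varepsilon$, the dependence on $h$ in Theorem 3 is optimal up to logarithmic factors.

**Proposition 1.** *Let $h\ge2$ and $\varepsilon\le1/6$. There is an anonymous auction $g$ with $k=2$ such that every deterministic truthful auction earns at most $(1-\varepsilon)\mathrm{Rev}_g(b)-h/8$ on some $b$.*

*Proof.* Take one bidder, let $V=\{h/2,h\}$, and let $g$ be uniform. Its expected revenues on the two bids are $h/4$ and $3h/4$. A deterministic price above $h/2$ earns nothing on the low bid, a shortfall of at least $5h/24$. Any other price earns at most $h/2$ on the high bid, a shortfall of at least $5h/8-h/2=h/8$. ∎

## 8 Conclusion

Correlated quantization needs no randomness when each group can shift its grid by the inputs of the other groups. This yields a polynomial-time derandomization of all anonymous digital-goods auctions, and an efficient deterministic auction whose revenue approaches the optimal single-price revenue. Two questions remain. The first is whether the exponent $2/3$ in Theorem 1 can be lowered to $1/2$. The second is whether non-anonymous auctions admit an equally efficient conversion on every input.

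## Appendix A: Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** The feasible tuples in step 2 form a polytope, which is nonempty because it contains $(\lambda_I)_{I\in U}$. It is defined by nonnegativity and $|U|+k$ equations. Its lexicographically first point is a vertex, and so has at most $|U|+k$ positive coordinates.

Every interval uses at least one positive coordinate, and a fractional interval uses at least two. Hence at most $k$ intervals are fractional after each iteration, and $|U|\le2k$ throughout. After $L$ iterations, all fractional intervals are single slots.

Fix $c$ and consider the sum over the current intervals

$$
\Phi_c=\sum_I N_{I,c}\,r_c(\lambda_I).
$$

Initially $\Phi_c=N_{[m],c}\,r_c(\lambda)$, and halving does not change it. By (3), the change in step 2 is

$$
\sum_{I\in U}(N_{I,c}-y_{I,c})\big(r_c(\mu_I)-r_c(\lambda_I)\big),
$$

which has absolute value at most $2kJh$. The output step alters at most $k$ slots, and so changes $\Phi_c$ by at most $kh$. At the end, $\Phi_c$ is the revenue from the bidders with bid $c$. This gives the bound.

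Each iteration solves polynomially many linear programs. Their constraint matrices depend only on $y$, $V$ and $U$. By Cramer's rule, an iteration multiplies the common denominator of the distributions by an integer of polynomial length. Hence the running time is polynomial. ∎

**Proof of Theorem 1.** The quantizers of group $j$ depend only on the other groups. Thus the price of bidder $i$ depends only on $b_{-i}$, and the auction is truthful. The running time follows from Lemma 2.

If $k>n$, the claimed loss exceeds $hn$ and there is nothing to prove. Assume $k\le n$, so that

$$
(n/k)^{1/3}\le J\le2(n/k)^{1/3},\qquad m\le 2n/J,\qquad L\le\log(2n).
$$

Define the reference table of group $j$ by $y^j_{I,c}=Q_{j,I,c}(N_{j,I,c})$. For a bidder with bid $c$ in group $j$, define its *reference price* as the price that Round$(g(H-e_c),y^j)$ gives to its slot. We bound two losses.

**Loss under the reference prices.** By Lemma 1, $|y^j_{I,c}-N_{j,I,c}|<J$. For each group and each $c$ with $H_c>0$, apply Lemma 2 with $\lambda=g(H-e_c)$. Summing and using (1), the reference prices earn at least

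$$
\mathrm{Rev}_g(b)-hk^2J(2JL+1).
$$

**Loss from disagreement.** Consider a bidder with bid $c$ in slot $s$ of group $j$. Its counts are the true counts, except that $N_{j,I,c}$ is reduced by one for each $I\ni s$. Hence it receives its reference price unless

$$
Q_{j,I,c}(N_{j,I,c}-1)\ne Q_{j,I,c}(N_{j,I,c})\quad\text{for some }I\ni s.
$$

By Lemma 1, each pair $(I,c)$ has this property in exactly one group, where it affects at most $|I|$ bidders. The lengths of the dyadic intervals sum to $m(L+1)$. So at most $km(L+1)$ bidders are affected, and each costs at most $h$.

The total loss is therefore at most

$$
hk^2J^2(2L+1)+hkm(L+1)\le hk^{4/3}n^{2/3}(10L+6)\le16\,hk^{4/3}n^{2/3}\log(2n).\qquad∎
$$

## Appendix B: Proof of Theorem 2

Consider a *reference walk* that descends from the root and stops at the first node $v$ with $Q_v(X_v)(1)\le\tau$. It stops at a leaf at the latest, since $h\le\tau$. The stopping nodes over all root-to-leaf paths form the partition $\mathcal B$. Set $y_B=Q_B(X_B)$. The first claim follows from (4).

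**Number of blocks.** Every proper ancestor $v$ of a block satisfies $X_v(1)\ge Q_v(X_v)(1)>\tau$. There are at most $W/\tau$ such nodes at each of the $L$ possible depths. Together with the blocks, they form a full binary tree whose leaves are the blocks. Hence $|\mathcal B|\le1+LW/\tau$, and

$$
\Delta|\mathcal B|\le\Delta+\delta W\le\Gamma.
$$

**Disagreement.** Suppose bidder $i$ does not output its block and that block's vector. Let $v$ be the first node on its path at which either its own walk or the reference walk stops. In both cases,

$$
X_v(1)<\tau+\Delta+h\le3\tau. \tag{5}
$$

If $Q_v(X_v-x_i)$ and $Q_v(X_v)$ were equal, both walks would stop at $v$ with the same output. So they differ in some coordinate $t$. Since $0\le x_i(t)\le h$, there is an integer $a$ with

$$
0\le X_v(t)+d_v(t)-a\Delta<h.
$$

Let $S=\sum_{i'=1}^n x_{i'}$. By (4), this says that

$$
0\le S(t)+\frac h\tau P_v-a\Delta<h. \tag{6}
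$$

The vector $S$ is the same for all nodes at all depths.

Lay the bidders in order along $[0,W)$, giving each a segment whose length is its bid. By (5), the segment of bidder $i$ lies in $[P_v,P_v+3\tau)$. By (6), it is therefore contained in

$$
Z_t=\Big\{z\in\mathbb R:\ \Big(S(t)+\frac{h}{\tau}z\Big)\bmod\Delta<4h\Big\}.
$$

The set $Z_t$ has period $\Delta\tau/h$, and measure at most $4\tau$ in each period. Its measure inside $[0,W)$ is thus at most

$$
4\tau\Big(1+\frac{hW}{\Delta\tau}\Big)=4\tau+\frac{4hW}{\Delta}.
$$

The segments are disjoint. Summing over the $D$ coordinates, the disagreeing bidders have total bid at most

$$
4D\tau+\frac{4DhW}{\Delta}=\frac{4D^2hL}{\delta^2}+4\delta W=4\Gamma.\qquad∎
$$

## Appendix C: Proof of Theorem 3

Every step uses only $b_{-i}$, so the auction is truthful. Since $q<2L\ell^3$, the number of features satisfies

$$
\ell\le D=1+q^2k\ell\le5kL^2\ell^7.
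$$

This gives the running time. It also gives $\Delta\ge\ell h$.

**Existence of a balanced assignment.** For $i\ne i'$, the polynomials $R_i$ and $R_{i'}$ agree at fewer than $L$ points. At any other $\zeta$, the element $\alpha(R_i(\zeta)-R_{i'}(\zeta))$ is uniform in $\mathbb F_q$ when $\alpha$ is. Hence, for uniformly chosen $f\in\mathcal F$,

$$
\Pr\big(f(i)=f(i')\big)\le\frac1\ell+\frac Lq\le\frac1\ell+\frac1{\ell^3}.
$$

Fix a block $B$. Write $W_B=X_B(1)$ and $M_{c,u}=X_B(f,c,u)$. The sum $M_c=\sum_uM_{c,u}$ does not depend on $f$. Expanding the square over pairs of bidders gives

$$
\mathbb E\sum_u\Big(M_{c,u}-\frac{M_c}{\ell}\Big)^2=\mathbb E\sum_uM_{c,u}^2-\frac{M_c^2}{\ell}\le hM_c+\frac{M_c^2}{\ell^3}.
$$

By the Cauchy–Schwarz inequality,

$$
\mathbb E\sum_u\Big|M_{c,u}-\frac{M_c}{\ell}\Big|\le\sqrt{\ell hM_c}+\frac{M_c}{\ell}\le\frac{2M_c}{\ell}+\ell^2h.
$$

Summing over $c$ and using $\ell h\le\Delta$, some $f\in\mathcal F$ has $E_f(X_B)\le2W_B/\ell+k\ell\Delta$.

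**Selection from the estimates.** All coordinates of $X_B-y_B$ lie in $[0,\Delta)$. Hence each of the $k\ell$ terms of $E_f$ differs by at most $\Delta$ between $X_B$ and $y_B$. The first minimizer $f_B$ of $E_f(y_B)$ therefore satisfies

$$
E_{f_B}(X_B)\le\frac{2W_B}{\ell}+3k\ell\Delta. \tag{7}
$$

**Revenue of a block.** For $c$ with $H_c>0$, let $\lambda^c=g'(H-e_c)$. Let $\pi_c(\theta)$ be its $\theta$-quantile, as in Algorithm 4, and put

$$
\varphi_c(\theta)=\pi_c(\theta)\,\mathbf 1\{\pi_c(\theta)\le c\}.
$$

Then $0\le\varphi_c\le c$ and $\int_0^1\varphi_c=r_c(\lambda^c)$.

Since $\pi_c$ is nondecreasing, $\{\theta:\varphi_c(\theta)>z\}$ is an interval for each $z\ge0$. The fraction of the points $u/\ell$ that lie in an interval is within $1/\ell$ of its length. Integrating over $z\in[0,c]$ yields

$$
\frac1\ell\sum_{u=1}^{\ell}\varphi_c(u/\ell)\ge r_c(\lambda^c)-\frac c\ell.
$$

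Suppose every bidder in $B$ used $f_B$. Since $\varphi_c/c\in[0,1]$, the block would pay

$$
\sum_{c,u}X_B(f_B,c,u)\,\frac{\varphi_c(u/\ell)}{c}\ \ge\ \sum_{i\in B}r_{b_i}(\lambda^{b_i})-\frac{W_B}{\ell}-E_{f_B}(X_B).
$$

**Total revenue.** Sum over the blocks and apply (7) and Theorem 2. A disagreeing bidder costs at most its bid. Hence the actual revenue is at least

$$
\mathrm{Rev}_{g'}(b)-\frac{3W}{\ell}-3k\ell\Gamma-4\Gamma
\ \ge\ \mathrm{Rev}_{g'}(b)-\frac{3W}{\ell}-7k\ell\Gamma
\ \ge\ \mathrm{Rev}_{g'}(b)-\frac{10W}{\ell}-CL^5,
$$

where $C=175\,hk^5\ell^{19}$. The last step uses $\delta=1/(k\ell^2)$ and $D\le5kL^2\ell^7$.

A uniform price equals a given bid with probability $1/k$. Therefore

$$
\mathrm{Rev}_{g'}(b)\ge(1-\varepsilon)\mathrm{Rev}_g(b)+\varepsilon W/k.
$$

Put $\eta=\varepsilon/(2k)$. Since $10/\ell\le\eta$ and $W\ge n$, the revenue is at least

$$
(1-\varepsilon)\mathrm{Rev}_g(b)+\eta n-CL^5.
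$$

Finally, let $c_0\ge1$ be an absolute constant with $L^5\le c_0\sqrt n$ for all $n$. If $n\ge(c_0C/\eta)^2$, then $CL^5\le\eta n$. Otherwise $L=O(\log(C/\eta))$. As $\ell<40k/\varepsilon$, the additive loss in either case is

$$
O\big(h\,k^{24}\varepsilon^{-19}\log^5(2hk/\varepsilon)\big).\qquad∎
$$

## Appendix D: Proof of Theorem 4

Truthfulness and the running time follow from those of TreeCQ, with $D=1+|\Pi|=O(\log(2h)/\varepsilon)$.

Round an optimal price down to $p^*\in\Pi$. This price earns at least $(1-\varepsilon/3)\mathrm{OPT}$. For $p\in\Pi$, write $X_B[p]$ and $y_B[p]$ for the coordinates belonging to $p$. Let $p_B$ be the price selected from $y_B$. By Theorem 2,

$$
X_B[p_B]\ge y_B[p_B]\ge y_B[p^*]>X_B[p^*]-\Delta.
$$

Summing over the blocks loses at most $\Gamma$, and the disagreeing bidders cost at most $4\Gamma$. Hence the revenue is at least

$$
(1-\varepsilon/3)\mathrm{OPT}-5\delta W-CL,\qquad C=\frac{5D^2h}{\delta^2}=O\big(h\varepsilon^{-4}\log^4(2h)\big). \tag{8}
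$$

At most $\mathrm{OPT}/z$ bids exceed $z$. Thus

$$
W=n+\int_1^h|\{i:b_i>z\}|\,dz\le(1+\ln h)\,\mathrm{OPT},
$$

and so $5\delta W\le(\varepsilon/3)\mathrm{OPT}$.

For the last term of (8), use $L\le\log(2n)$, $\log z\le z$ and $n\le\mathrm{OPT}$ to get

$$
CL\le C\log\frac{6C}{\varepsilon}+C\log\frac{\varepsilon n}{3C}\le C\log\frac{6C}{\varepsilon}+\frac{\varepsilon}{3}\mathrm{OPT}.
$$

Since $\log(6C/\varepsilon)=O(\log(2h/\varepsilon))$, substituting both bounds into (8) proves the theorem. ∎
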